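# Round-off errors and shadowing for all time in the numerical solution of the Lorenz system

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical Lorenz attractor lacks the shadowing property: a small residual does not guarantee that any exact solution stays near a computed one. We prove that rounding can supply this guarantee for all time. Consider an explicit Runge–Kutta method of order at least two in fixed-point arithmetic, with a small step and a precision between two explicit powers of the step. Every computed solution that starts near the attractor and away from the origin is uniformly close on $[0,\infty)$ to an exact solution, after a small change of time scale. For order at least four and a narrower range of precisions, the same holds in floating-point arithmetic without underflow, on most periodic meshes of a suitable period. In exact arithmetic with a constant step, the question is decided by the sign of one dual-weighted residual, provided it is nonzero. Both signs occur. Hence there are methods for which the all-time statement is true with rounding and false without it.

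## 1 Introduction

We study long computations for the Lorenz system $\dot u=f(u)$, where $u=(x,y,z)$ and

$$
f(u)=\big(10(y-x),\ 28x-y-xz,\ xy-\tfrac83z\big). \tag{1}
$$

Our aim is to decide when a computed solution represents an exact solution on the whole interval $[0,\infty)$.

Kehlet and Logg [7] added a round-off term to the a posteriori error estimates based on the dual problem. From the computed growth of the stability factors they concluded that $n$ digits allow (1) to be solved up to $T\approx2.5n$. Simulations are routinely run far longer. The usual justification is *shadowing*: the computed solution should stay near an exact solution with a slightly different initial value.

Coomes, Koçak and Palmer [4] verified this for individual computations on finite intervals. No bound on the size of the residual can give it for all time. This was shown by Komuro [10] for geometric Lorenz models, and by Wen and Wen [16] for chain transitive singular hyperbolic sets with an equilibrium. Positive results for the geometric models either assume that the approximate orbit keeps away from the singular line, as in Kifer [8], or shadow it by an orbit of a different system, as in Kiriki and Soma [9]. We know of no earlier all-time result for a numerical method applied to (1).

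The obstruction consists of very slow passages near the origin. We first give an exact criterion for when such a passage destroys shadowing. We then show that finite arithmetic can exclude these passages. In fixed-point arithmetic, a solution near the origin either leaves in time or stagnates for ever. In floating-point arithmetic, there are too few states for a harmful passage to be likely from any of them. Both effects depend on the actual rounding rule and on the discreteness of the states, which the random model of [7] leaves out.

## 2 Main results

Let $\Phi_t$ be the flow of (1) and $\Lambda$ the Lorenz attractor [15]. The eigenvalues at the origin are $\lambda_u,-\lambda_{ss},-\lambda_s$, where

$$
\lambda_u=\tfrac{\sqrt{1201}-11}{2},\qquad \lambda_{ss}=\lambda_u+11,\qquad \lambda_s=\tfrac83 .
$$

Put $\beta=\lambda_s/\lambda_u=0.22545\ldots$, so that $1/(1+\beta)=0.816\ldots$. Fix $\rho>0$ so small that the origin is the only complete orbit in $\{|u|\le\rho\}$. Initial values are taken in

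$$
\mathcal V=\{u:\operatorname{dist}(u,\Lambda)<d,\ |u|>\rho\},
$$

where $d>0$ is a small constant.

We use an explicit Runge–Kutta method of order $r$, with steps $h_m\in[h,2h]$:

$$
K_i=f\Big(U_m+h_m\sum_{j<i}a_{ij}K_j\Big),\qquad U_{m+1}=U_m+h_m\Big(\sum_i b_iK_i\Big). \tag{2}
$$

This includes implicit methods solved by a fixed number of fixed-point iterations. Formulas (1) and (2) are evaluated as written, and every operation is rounded to nearest. In *fixed-point arithmetic* the numbers are $\epsilon\mathbb Z$. In *floating-point arithmetic* $\epsilon$ is a power of two, the spacing in $\pm[2^e,2^{e+1})$ is $2^e\epsilon$, and the exponent $e$ is unrestricted.

At time $s$ into step $m$ we define $U$ as $\Phi_s(U_m)+(s/h_m)(U_{m+1}-\Phi_{h_m}(U_m))$. On bounded sets the residual then satisfies

$$
|\dot U-f(U)|\le\delta:=C(h^r+\epsilon/h).
$$

We say that $U$ is *shadowed with accuracy* $E$ if there are an exact solution $u$ and an increasing homeomorphism $\tau$ of $[0,\infty)$ such that

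$$
|U(t)-u(\tau(t))|\le E\qquad\text{for all }t\ge0 .
$$

In all statements $h$ is sufficiently small. The threshold for $h$ and the positive constants $c,C,a_0,N$ depend only on the method and on $\rho$.

**Theorem 1 (Fixed-point arithmetic).** *Let $r\ge2$ and $h_m=h$, and assume that*

$$
h^{A_r}\le\epsilon\le h^{2.3},\qquad A_2=5.4,\quad A_r=2.9r+1\ \ (r\ge3).
$$

*Then every fixed-point solution with $U_0\in\mathcal V$ is shadowed with accuracy $C\delta^{1/(1+\beta)}$, and $|\dot\tau-1|\le h^c$. The exact solution converges to a periodic orbit of (1) or to the origin.*

For the classical fourth order method the range is $\epsilon^{1/2.3}\le h\le\epsilon^{1/12.6}$. For every $r\ge2$ it contains the step $h=\epsilon^{1/(r+1/2)}$ identified as optimal in [7].

**Theorem 2 (Floating-point arithmetic).** *Let $r\ge4$, $h^{r+1/2}\le\epsilon\le h^4$ and $P\ge h^{-1}\log^2(1/h)$. Draw $h_0,\dots,h_{P-1}$ independently and uniformly from $[h,2h]$, round them, and repeat them periodically. With probability at least $1-P\epsilon^{1.4}h^{-4}$, the mesh has the following property. Every floating-point solution with $U_0\in\mathcal V$ is shadowed with accuracy $C\delta^{1/(1+\beta)}$, and $|\dot\tau-1|\le h^c$.*

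For the smallest admissible $P$ the probability exceeds $1-h^{1/2}$. One mesh serves all initial values and all times.

For the third result, write a step in exact arithmetic as $\Phi_h+h^{r+1}g+O(h^{r+2})$. Let $\Gamma(t)$ be a solution on one branch of the unstable manifold of the origin. Let $\varphi$ solve the dual problem

$$
-\dot\varphi=f'(\Gamma)^{\top}\varphi
$$

and be orthogonal to $f(\Gamma)$ and to the stable direction of $\Lambda$. Choose its sign so that $e^{-\lambda_st}\varphi(t)$ tends to a positive multiple of $(0,0,1)$ as $t\to-\infty$. We show in Section 5 that $\varphi$ exists and decays exponentially in both directions. Set

$$
M=M(g)=\int_{-\infty}^{\infty}\langle\varphi,g(\Gamma)\rangle\,dt .
$$

**Theorem 3 (Sign criterion).** *Let $h_m=h$.*

*(a) If $M>0$, and the arithmetic is exact or $\epsilon\le ch^{r+1}$, then every computed solution with $U_0\in\mathcal V$ is shadowed with accuracy $Ch^{r/(1+\beta)}$.*

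*(b) If $M<0$, then in exact arithmetic a nonempty open subset of $\mathcal V$ gives solutions that are not shadowed with accuracy $a_0$. Such solutions also exist in either finite arithmetic if $\epsilon\le h^N$.*

*(c) There are explicit Runge–Kutta methods of arbitrarily high order with $M>0$, and others with $M<0$.*

Thus a method with $M<0$ and $r\ge2$ has the property of Theorem 1 at moderate precision, and loses it when enough digits are added.

**Remark 1.** An exact solution that is attracted to $\Lambda$ and does not converge to the origin enters $\mathcal V$ in finite time. By Gronwall's inequality the positive results extend to its initial value, with constants depending on that value.

## 3 Error analysis

In this section $U$ is any Lipschitz curve with $U(0)\in\mathcal V$ and $|\dot U-f(U)|\le\delta$. Since $\Lambda$ is asymptotically stable, $U$ remains in any prescribed neighbourhood of $\Lambda$ when $d$ and $\delta$ are small.

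### 3.1 The attractor near the origin

We use the following result of Tucker [15] and Morales, Pacifico and Pujals [11]; see [1, Section 2]. The set $\Lambda$ is a compact attracting set with a dense forward orbit, and the origin is its only equilibrium. It has a continuous invariant splitting into a line $E^s$ and a plane $E^{cu}$. The splitting is dominated, and for some $\gamma>0$,

$$
\|D\Phi_t|_{E^s}\|\le Ce^{-\gamma t},\qquad |\det D\Phi_t|_{E^{cu}}|\ge ce^{\gamma t},\qquad t\ge0. \tag{3}
$$

The eigenvalues at the origin have no resonances, as one sees by comparing first the multiples of $\sqrt{1201}$ and then the rational parts. By Sternberg's theorem [14], there are $C^\infty$ coordinates in which

$$
\dot\xi=\lambda_u\xi,\qquad\dot\eta=-\lambda_{ss}\eta,\qquad\dot\zeta=-\lambda_s\zeta .
$$

Scale them to be defined on $2Q$, where $Q=(-1,1)^3$ and $2Q\subset\{|u|<\rho\}$. The $z$-axis is a smooth invariant curve tangent to the $\zeta$-axis. It therefore has the form $\xi=0$, $\eta=c_\pm|\zeta|^{\lambda_{ss}/\lambda_s}$. The exponent is not an integer, so $c_\pm=0$ and the two axes coincide. We give them the same orientation.

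**Lemma 1.** *On $\Lambda$ we have $f\in E^{cu}$. At each nonzero point of $\Lambda\cap\overline Q$ with $\xi=0$,*

$$
\zeta>0,\qquad\eta\ne0,\qquad E^s\oplus\mathbb Rf=\ker d\xi .
$$

*The points $(\xi,\eta,\zeta)=(\pm1,0,0)$ belong to $\Lambda$, and there $E^{cu}=\ker d\eta$.*

*Proof.* A nonzero $E^s$-component of $f$ would be unbounded in backward time. Hence $f\in E^{cu}$.

By domination, $E^s(0)$ is the $\eta$-axis. Since $f\in E^{cu}$ and the splitting is continuous, $\Lambda$ meets this axis only at the origin. It also meets the $z$-axis only at the origin, because the other orbits on that axis are unbounded. Next,

$$
\tfrac{d}{dt}(20z-x^2)\ge-\tfrac83(20z-x^2),
$$

so $z\ge0$ on every bounded complete orbit. An orbit with $\xi=0$ and $\zeta<0$ approaches the origin tangentially to the negative $z$-axis, and is thus excluded.

Along an orbit with $\xi=0$, every tangent vector outside $\ker d\xi$ grows. The vectors in $E^s\oplus\mathbb Rf$ decay, so the two planes agree.

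Finally, an attracting set contains the unstable manifold of its equilibrium. Going backward along that manifold, $E^{cu}$ must tend to $E^{cu}(0)=\ker d\eta$. This is impossible if it contains a vector with a nonzero $\eta$-component. ∎

If $U$ lies in $\overline Q$ during a time interval, shifted to be $[0,s]$, then variation of constants gives

$$
\begin{aligned}
\xi(t)&=\xi(s)e^{-\lambda_u(s-t)}+O(\delta),\\
\eta(t)&=\eta(0)e^{-\lambda_{ss}t}+O(\delta),\\
\zeta(t)&=\zeta(0)e^{-\lambda_st}+O(\delta),
\end{aligned} \tag{4}
$$

uniformly in $s$. For $s=\infty$ the first line reads $\xi(t)=O(\delta)$.

### 3.2 The shadowing equations

Let $L$ and $S$ be large constants. Starting from $t_0=0$, define times $t_k$ as follows. If $U(t_k+L)\notin\frac12Q$, put $t_{k+1}=t_k+L$. Otherwise let $s_k\in(0,\infty]$ be the further time needed to reach $|\xi|=1$, and put $t_{k+1}=t_k+L+s_k$. By (4), $U$ stays in $Q$ in the meantime. We call this stay a *deep passage* if $s_k>S$. Its *height* is

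$$
\omega_k=e^{-\lambda_ss_k}.
$$

If $s_k=\infty$, the construction stops.

Let $\Sigma_k$ be the face $\xi=\pm1$ when $t_k$ is an exit time. Otherwise let it be the plane through $U(t_k)$ normal to $f$. On $\Sigma_k$ take affine coordinates $(p_k,q_k)$ centred at $U(t_k)$, using the linearising chart on the faces. The unit $p$-vector lies in $E^{cu}$ and the unit $q$-vector in $E^s\oplus\mathbb Rf$, both planes being taken at a nearest point of $\Lambda$. We restrict the coordinates to a small interval $[-a,a]$.

For a transition without a deep passage, we require that the Poincaré map along $U$ send $(p_k,q_k)$ to $(p_{k+1},q_{k+1})$.

For a deep passage, let $(\xi_k,\eta_k,\zeta_k)$ be the image under $\Phi_L$ of the point $(p_k,q_k)$. Let $(\pm1,\eta^+,\zeta^+)$ be the point $(p_{k+1},q_{k+1})$. We require

$$
\xi_k=\pm\,\omega_+^{1/\beta},\qquad \eta^+=\eta_k\,\omega_+^{\lambda_{ss}/\lambda_s},\qquad\text{where }\ \omega=\zeta^+/\zeta_k,\quad\omega_+=\max(\omega,0). \tag{5}
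$$

For $\omega>0$, these equations say that an exact solution joins the two points. For $\omega\le0$ they are an artificial $C^1$ extension. For an infinite passage we require only $\xi_k=0$.

We call all these conditions the *shadowing equations*. They will be solved in the cross form introduced by Shilnikov [13].

**Lemma 2.** *For suitable $L,S,a,d$ and all small $\delta$, the shadowing equations have a unique solution with $q_0=0$. It satisfies $|p_k|+|q_k|\le C\delta$. The difference of any two solutions satisfies*

$$
|\Delta p_k|\le\tfrac14|\Delta q_k|,\qquad|\Delta q_{k+1}|\le\tfrac14|\Delta q_k|. \tag{6}
$$

*Proof.* We show that each condition is equivalent to

$$
(p_k,q_{k+1})=F_k(p_{k+1},q_k),\qquad \operatorname{Lip}F_k\le\tfrac14,\qquad|F_k(0,0)|\le C\delta, \tag{7}
$$

in the maximum norm. For an infinite passage the variables with index $k+1$ are absent.

Along an exact orbit in $\Lambda$, the derivative of the Poincaré map is diagonal in our coordinates. At the sections, $|f|$ and the relevant angles are bounded below by constants depending only on $Q$. By (3), we may fix $L$ so that the $p$-entry has modulus at least $10$ and the $q$-entry has modulus at most $1/10$.

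Consider a deep passage. The point $U(t_k+L)$ is at distance at least $c(L)$ from the origin. As $S\to\infty$ and $a,d,\delta\to0$, it approaches $\Lambda\cap\{\xi=0\}$, while the exit point approaches $(\pm1,0,0)$. Lemma 1 and compactness give, in this limit,

$$
\zeta_k\ge c,\quad|\eta_k|\ge c,\quad|\partial_p\xi_k|\ge c,\quad|\partial_q\eta^+|\ge c,\qquad\partial_q\xi_k\to0,\quad\partial_p\eta^+\to0. \tag{8}
$$

Moreover $\omega\to0$ throughout the coordinate boxes. Both exponents in (5) exceed one, so the Lipschitz constants of the right-hand sides tend to zero. By (4), the centres of the boxes satisfy (5) up to $O(\delta)$. The contraction principle now solves (5) for $(p_k,q_{k+1})$ and gives (7). The same argument applies to $\xi_k=0$. Fix $S$ accordingly.

The remaining transitions last at most $L+S$. Their Poincaré maps are bounded in $C^2$ and send the centre to within $O(\delta)$ of the next centre. As $a,d,\delta\to0$, their derivatives approach diagonal matrices of the kind described above. This gives (7) for them too.

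With $q_0=0$, system (7) is a contraction on sequences in the supremum norm, which proves the first two claims. Applied to the indices from $k$ onward, the same estimate bounds $|\Delta p_k|$ and all later differences by $\frac14|\Delta q_k|$. ∎

For a finite deep passage, let $\omega_k^*$ be the value of $\omega$ in the solution of Lemma 2. We call it the *corrected height*. By (4) and (8),

$$
\omega_k^*=\omega_k+O(\delta). \tag{9}
$$

**Theorem 4 (Shadowing criterion).** *There are $a_0,C_1>0$ such that the following hold for small $\delta$.*

*(a) If all corrected heights are positive, then $U$ is shadowed with accuracy $C\delta^{1/(1+\beta)}$.*

*(b) Otherwise $U$ is not shadowed with accuracy $a_0$.*

*(c) Suppose that $C_1\delta\le\bar\omega\le1$ and that every finite deep passage has height at least $\bar\omega$. Then $U$ is shadowed with accuracy $C\delta\bar\omega^{-\beta/(1+\beta)}$, and $|\dot\tau-1|\le C\delta/\bar\omega$.*

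*Proof.* In case (a), one exact solution $u$ runs through all the points given by Lemma 2. By (9), this also holds in case (c) if $C_1$ is large. Outside the finite deep passages, $u$ follows $U$ within $O(\delta)$, with $\dot\tau=1+O(\delta)$. This follows from Gronwall's inequality on each transition, and from (4) for an infinite passage.

Now consider a finite deep passage. It takes time $s=s_k$ for $U$ and time $s^*=\lambda_s^{-1}\log(1/\omega_k^*)$ for $u$.

Suppose first that $\omega_k\ge C_1\delta$. Then $|s^*-s|\le C\delta/\omega_k\le\frac12$. Put $\mu=\omega_k^{1/(1+\beta)}$ and $t'=s/(1+\beta)$, so that

$$
e^{-\lambda_st'}=e^{-\lambda_u(s-t')}=\mu .
$$

Synchronise the two curves at entry until time $t'$, and at exit from time $t'+1$ on. Interpolate $\tau$ linearly in between. By (4), the distance is at most

$$
C\delta+C\mu|s^*-s|\le C\delta\omega_k^{-\beta/(1+\beta)} .
$$

This proves (c).

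If $\omega_k<C_1\delta$, take $\mu=C_2\delta^{1/(1+\beta)}$ with $C_2$ large. Match the first $\lambda_s^{-1}\log(1/\mu)$ and the last $\lambda_u^{-1}\log(1/\mu)$ time units of the two passages. There the distance is $O(\mu)$. Both remaining middle parts have positive length and lie within $O(\mu)$ of the origin, so they can be matched linearly. This proves (a).

For (b), suppose that an exact solution $v$ shadows $U$ with small accuracy $a_0$. We first check that $v$ solves the shadowing equations. For $t_k\le t\le t_k+L+S$, the curve $U$ stays a fixed distance from the equilibria. Both $v(\tau(t))$ and $v(\tau(t_k)+t-t_k)$ lie within $C(a_0+\delta)$ of $U(t)$. The difference of the two time arguments is continuous and initially zero, so a flow box shows that it remains $O(a_0+\delta)$. During a deep passage $v$ stays in $2Q$. Hence $v$ crosses each $\Sigma_k$ near its centre, and the crossings solve the equations.

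Let $\omega_k^*\le0$. At the exit of this passage, the solution of Lemma 2 has $\zeta^+\le0$ and $\eta^+=0$. The solution $v$ has

$$
0<\zeta_v^+\le C(a_0+\delta),\qquad|\eta_v^+|\le C(\zeta_v^+)^{\lambda_{ss}/\lambda_s}.
$$

By (6) and (8), $|\Delta\zeta^+|\le C|\Delta\eta^+|$. Thus $\zeta_v^+\le C(\zeta_v^+)^{\lambda_{ss}/\lambda_s}$, which is impossible for small $a_0$ and $\delta$. ∎

## 4 Round-off errors

By Theorem 4(c), it remains to bound the duration of finite deep passages. We measure time from the start of the passage and write

$$
w=(x,y),\qquad\kappa=\epsilon/h,\qquad A=\begin{pmatrix}-10&10\\28&-1\end{pmatrix}.
$$

The eigenvalues of $A$ are $\lambda_u$ and $-\lambda_{ss}$. Let $w^u,w^s$ be the corresponding coordinates of $w$, and put $|w|=\max(|w^u|,|w^s|)$.

### 4.1 Fixed-point arithmetic

The proof uses stagnation, the rounding of a small increment to zero. This is usually studied as a source of error; see [5].

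*Proof of Theorem 1.* Fix a small $\vartheta>0$. Only constants marked with $\vartheta$ depend on it. By (4), we have $|U|\le\vartheta$ during a finite deep passage, except in its first and last $C_\vartheta$ time units. In this middle part,

$$
w_{m+1}=w_m+hAw_m+O\big(h(\vartheta|w_m|+\kappa)\big). \tag{10}
$$

Call a state *escaping* if $|w^u|\ge\max(|w^s|,\kappa/\vartheta)$. By (10), this property persists and $|w^u|$ grows at rate at least $\lambda_u-C\vartheta$. The passage then ends within time

$$
\frac{\log(1/\kappa)}{\lambda_u-C\vartheta}+C_\vartheta . \tag{11}
$$

Before the first escaping state, $|w|\le\max(|w^s|,\kappa/\vartheta)$. By (10), this maximum decays at rate at least $\lambda_{ss}-C\vartheta$ until it equals $\kappa/\vartheta$, and then stays there. Also $\delta=o(h)$. Hence, from the time

$$
t_*=\max\Big\{\frac{\log(1/\kappa)}{\lambda_{ss}-C\vartheta},\ \frac{\log(1/h)}{\lambda_s}\Big\}+C_\vartheta \tag{12}
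$$

until the first escaping state, we have $|w|\le\kappa/\vartheta$ and, by (4), $|z|\le\vartheta^2h$.

In this regime every stage of (2) has $|x|\le C\kappa/\vartheta$ and $|z|\le C\vartheta^2h$. Thus $|xz|\le C\vartheta\epsilon<\epsilon/2$, and the product $xz$ is rounded to zero. *The update of $w$ no longer depends on $z$.* In terms of $n=w/\epsilon\in\mathbb Z^2$, it is

$$
n\mapsto n+j(n),\qquad j(n)=\operatorname{round}\big(hAn+O_\vartheta(h)\big),\qquad|n|\le C_\vartheta/h .
$$

If $j(n)=0$, then $w$ never changes again and the passage is infinite. So $j(n)\ne0$ at all these steps.

Let $D=\operatorname{diag}(28,10)$. The matrix $DA$ is symmetric; put $H(n)=\frac12n^\top DAn$. Whenever $j_i\ne0$, the number $h(An)_i$ has the sign of $j_i$ and modulus at least $1/3$. Since $|j|\le C_\vartheta$,

$$
H(n+j)-H(n)=\sum_iD_{ii}\,j_i(An)_i+H(j)\ge\frac{10}{3h}-C_\vartheta\ge\frac1h .
$$

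But $|H|\le C_\vartheta h^{-2}$ in this regime. The regime therefore lasts at most $C_\vartheta/h$ steps, that is, at most $C_\vartheta$ time units.

Write $\kappa=h^\alpha$. Adding (11) and (12), we obtain

$$
\omega_k\ge c_\vartheta h^{\chi(\alpha)+C\vartheta},\qquad\chi(\alpha)=\beta\alpha+\max\{1,\alpha\lambda_s/\lambda_{ss}\}.
$$

We have $\beta<0.2255$ and $\lambda_s/\lambda_{ss}<0.1169$. It follows that $\chi(\alpha)<\min(\alpha,r)$ on the compact interval $1.3\le\alpha\le A_r-1$. For small $\vartheta$, all finite deep passages thus satisfy $\omega_k\ge h^{-c}\delta$, and Theorem 4(c) applies.

It remains to identify the limit set of $u$. The computed solution takes finitely many values, so it is eventually periodic, with some period $\Pi\ge1$. If it eventually stays in $Q$, then its last passage is infinite and $u\to0$. Otherwise choose a time $t'$ on the cycle with $U(t')\notin Q$. Let $x_i$ be the crossing of $u$, near time $\tau(t'+i\Pi)$, with the normal plane at $U(t')$.

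The exact solutions through $x_0$ and $x_1$ both shadow $U(t'+\cdot)$. As in the proof of Theorem 4(b), they solve its shadowing equations. By (6), $|x_{i+1}-x_i|$ decays geometrically. The flight times from $x_i$ to $x_{i+1}$ are bounded above and below, so $x_i$ converges to a periodic point. ∎

### 4.2 Floating-point arithmetic

Here $w$ keeps its relative precision and does not stagnate. A long passage requires $w$ to remain almost exactly in the strong stable direction, which is repelling among directions. We bound the probability of this and sum over the possible states. Varying the step size to sample rounding errors near a saddle was used experimentally in [12].

Throughout this subsection,

$$
\vartheta=\frac1{\log(1/h)},\quad\lambda=\lambda_u+\lambda_{ss},\quad Y=\frac\xi\eta,\quad Y_*=\frac\kappa\vartheta,\quad\sigma=\frac{\epsilon}{\sqrt h}.
$$

Along exact solutions, $\dot Y=\lambda Y$. Since the $z$- and $\zeta$-axes coincide, $(\xi,\eta)=B(U)w$ for a smooth matrix $B$, and $B(0)$ diagonalises $A$. Call a state *aligned* if $0<|w|\le|z|\le\vartheta$ and $|Y|\le Y_*$.

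**Lemma 3.** *Assume $h^{r+1/2}\le\epsilon\le h^4$, and let the steps be independent and distributed as in Theorem 2. From any aligned state, the probability that $|Y|\le Y_*$ throughout the next $t_*=3.43\lambda^{-1}\log(1/\kappa)$ time units is at most $h^{-1/2}\kappa^{3.42}$.*

*Proof.* All estimates below are uniform over aligned states. In such a state $y/x=\mu_0+o(1)$, where $\mu_0=1-\lambda_{ss}/10=-1.28\ldots$ is irrational. Moreover

$$
f_1=-(\lambda_{ss}+o(1))x,\qquad f_2=-(\lambda_{ss}+o(1))y,\qquad f_3=-(\lambda_s+o(1))z. \tag{13}
$$

So alignment can only be lost through $|Y|>Y_*$. The formula $(\xi,\eta)=B(U)w$ gives

$$
(x\partial_xY,\ y\partial_yY,\ z\partial_zY)=(c_0,-c_0,0)+o(1),\qquad c_0\ne0, \tag{14}
$$

and the second logarithmic derivatives of $Y$ are bounded.

*One step.* Condition on the past. Let $\nu_i$ be the floating-point spacing at the component $U_i$. Let $\Delta_i$ be its increment in exact arithmetic, as a function of the unrounded step. The computed increment is $\Delta_i+O(h\epsilon|U_i|)$.

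By (13), only $O(1)$ steps per unit time have a component within relative distance $Ch$ of a power of two. At all other steps, the last addition in (2) commits the error

$$
-\nu_i\,\psi(\theta_i+O(h)),\qquad\theta_i=\Delta_i/\nu_i,
$$

where $\psi$ is the signed distance from the nearest integer.

The derivative of $\theta_i$ with respect to the step is $(f_i/\nu_i)(1+O(h))$, and $\theta_i$ sweeps an interval of length comparable to $1/\kappa$. Hence $\theta_i$ modulo one is within $O(h)$ of uniform in total variation. The rounding error therefore has mean $O(h\nu_i)$.

The same equidistribution argument applies to each fixed nonzero integer combination of $\theta_1$ and $\theta_2$, because the ratio of their derivatives is within $o(1)$ of $\mu_0$ or $\mu_0/2$. By Weyl's criterion, the two phases are asymptotically independent.

The method and the flow both preserve the $z$-axis. So the $w$-part of the truncation error has the form $h_m^{r+1}G(U,h_m)w$, where $G$ is smooth and $G(0,h_m)$ is a function of $A$. In an aligned state this is a multiple of $w$, up to $o(h^{r+1}|w|)$. The $z$-part is $O(h^{r+1}|z|)$. By (14), truncation changes $Y$ by $o(h^{r+1})$.

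Altogether,

$$
Y_{m+1}=e^{\lambda h_m}(Y_m+d_m+e_m).
$$

Here the $d_m$ are martingale differences with $|d_m|\le C\epsilon$. Except at the steps excluded above, their conditional variances are

$$
\tfrac1{12}c_0^2\big((\nu_1/x)^2+(\nu_2/y)^2\big)+o(\epsilon^2). \tag{15}
$$

Over a bounded time, $\sum|e_m|=O(\epsilon)+o(h^r)=o(\sigma)$.

*One block.* Fix $\ell\ge1$. Run until time $\ell$ has elapsed, stopping earlier if alignment is lost. Put $v=Y/\sigma$. If alignment persists, then

$$
v_{\rm end}=e^{\lambda\ell}(1+o(1))(v_0+Z+o(1)),\qquad Z=\sigma^{-1}\sum_me^{-\lambda T_m}d_m,
$$

where $T_m$ is the time elapsed before step $m$. We have $\mathbb EZ^2\le C$, with $C$ independent of $\ell$. We claim that, for $h$ small depending on $\ell$,

$$
\mathbb E\Big[\frac{\mathbf 1_{\text{still aligned}}}{1+|v_{\rm end}|}\Big]\le\frac{C\ell e^{-\lambda\ell}}{1+|v_0|}, \tag{16}
$$

again with $C$ independent of $\ell$.

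If $|v_0|\ge e^{\lambda\ell}$, Chebyshev's inequality bounds the left-hand side by $Ce^{-\lambda\ell}/|v_0|+C/v_0^2$, which suffices.

If $|v_0|<e^{\lambda\ell}$, alignment persists with probability $1-o(1)$, since $Y_*/\sigma\to\infty$. Take any sequence of such states with $h\to0$. Pass to a subsequence on which $v_0$ and the mantissas of $x$ and $y$ converge. By the law of large numbers, $T_m=\frac32mh+o(1)$ uniformly in probability. By (13) and (15), the sum of the conditional variances of $Z$ converges in probability to a constant in $[c,C]$.

A martingale with this property, and with increments tending uniformly to zero, is asymptotically normal [6, Corollary 3.1]. For a centred normal variable $Z$ with variance in $[c,C]$, direct integration gives

$$
\mathbb E(1+e^{\lambda\ell}|v_0+Z|)^{-1}\le C\ell e^{-\lambda\ell}(1+|v_0|)^{-1}.
$$

This proves (16).

*Iteration.* Choose $\ell$ so that $C\ell e^{-\lambda\ell}\le e^{-0.999\lambda\ell}$, and iterate (16). In an aligned state, $1+|v|\le2h^{-1/2}/\vartheta$. The probability in question is therefore at most $Ch^{-1/2}\vartheta^{-1}\kappa^{3.426}$, which proves the lemma. ∎

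*Proof of Theorem 2.* Let $\mathcal F$ be the set of aligned floating-point states with $|w|\ge h$ and $(1-Ch)\vartheta\le|z|\le\vartheta$. There are $O(\epsilon^{-1}\log(1/h))$ choices of $x$ and $O(h/\epsilon)$ choices of $z$. Given these, (14) leaves $O(Y_*/\epsilon)$ choices of $y$. Thus

$$
\#\mathcal F\le C\epsilon^{-2}\log^2(1/h).
$$

An interval of length $t_*$ uses fewer than $P$ steps, and these are independent. Apply Lemma 3 to each state of $\mathcal F$ and each of the $P$ positions in the mesh. Except with probability

$$
CP\epsilon^{-2}\log^2(1/h)\,h^{-1/2}\kappa^{3.42}\le P\epsilon^{1.4}h^{-4},
$$

all these computations reach $|Y|>Y_*$ within time $t_*$. Fix a mesh with this property, and consider any deep passage of any computed solution.

Every intermediate quantity in the $w$-part of (2) is $O(|w|)$, and $h^{r+1}\le\epsilon$. So the error of one step in $(\xi,\eta)$ is $O(h\kappa\max(|\xi|,|\eta|))$. Together with (8), this gives

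$$
\max(|\xi|,|\eta|)\ge ce^{-(\lambda_{ss}+o(1))t}. \tag{17}
$$

It also shows that once $|Y|>Y_*$, this inequality persists and $|\xi|$ grows at rate $\lambda_u-o(1)$.

By (4), within time $C\log(1/\vartheta)$ either the passage ends or $\max(|x|,|y|,|z|)\le\vartheta$. In the second case consider the first such state. If $|Y|\le Y_*$ there, then (4), (8) and (17) give $h\le|w|\le\vartheta^2$, so the state lies in $\mathcal F$.

In any case, unless the passage has ended, $|Y|>Y_*$ at some time $t\le t_*+C\log(1/\vartheta)$. At that time $|\xi|\ge c\kappa e^{-(\lambda_{ss}+o(1))t}$. Hence

$$
\lambda_us_k\le(1+o(1))\big(\lambda t_*+\log(1/\kappa)\big)=(4.43+o(1))\log(1/\kappa).
$$

Since $4.43\beta<0.999$, we obtain $\omega_k\ge\kappa^{0.999}$. As $\delta\le C\kappa$, Theorem 4(c) completes the proof. ∎

## 5 Discretisation errors

When rounding does not limit the depth of the passages, we need the leading term in (9). It is given by a dual-weighted error representation, as in [7, Theorem 1].

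Place the time origin so that $\Gamma(0)=(\pm1,0,0)$ in the chart. The plane $E^s\oplus\mathbb Rf$ is invariant along $\Gamma$, so its annihilator is spanned by a dual solution. For $t\le0$ this solution has the form

$$
\varphi(t)=c_1e^{\lambda_st}d\zeta+c_2e^{\lambda_{ss}t}d\eta .
$$

By Lemma 1, $c_1\ne0$, since otherwise $\varphi$ would vanish on both $E^s$ and $E^{cu}$. We normalise $c_1=1$. On $E^{cu}$, the form $\varphi(t)$ is a constant multiple of $v\mapsto\operatorname{area}(f,v)/\det D\Phi_t|_{E^{cu}}$. Thus $|\varphi(t)|\le Ce^{-\gamma t}$ for $t\ge0$, by (3).

The symmetry $(x,y,z)\mapsto(-x,-y,z)$ commutes with the flow and the method. It preserves $\Lambda$, because two transitive attractors with a common point coincide. The values $M_\pm$ obtained from the two branches are therefore positive multiples of $M$.

**Lemma 4 (Error representation).** *Consider a sequence of computations with constant steps $h\to0$ and with $\epsilon/h^{r+1}\to0$. Suppose each has a finite deep passage of height $\omega_k=O(h^r)$, ending on the face $\xi=\pm1$. Then*

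$$
\zeta_k(\omega_k^*-\omega_k)=h^r(M_\pm+o(1)).
$$

*Proof.* The residual is $h^r(g(U)+o(1))$, and $\delta$ is comparable to $h^r$. Shift time so that the passage ends at $t=0$. Then $U\to\Gamma$ locally uniformly. Variation of constants in the chart and dominated convergence give

$$
(\zeta+c_2\eta)(U(0))=\zeta_k\omega_k+h^r\int_{-\infty}^0\langle\varphi,g(\Gamma)\rangle\,dt+o(h^r).
$$

Let $v$ be the exact solution starting at the point that Lemma 2 provides on the exit face. By (5) and (9),

$$
(\zeta+c_2\eta)(v(0))=\zeta_k\omega_k^*+o(h^r).
$$

On each fixed interval $[0,T]$, the difference $e=U-v$ satisfies $\dot e=f'(\Gamma)e+h^rg(\Gamma)+o(h^r)$. Test this equation with $\varphi$ and use the two preceding identities. The result is

$$
\zeta_k(\omega_k^*-\omega_k)=h^r\int_{-\infty}^T\langle\varphi,g(\Gamma)\rangle\,dt-\langle\varphi(T),e(T)\rangle+o(h^r).
$$

It suffices to show that every subsequence has a further subsequence on which

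$$
\limsup h^{-r}|\langle\varphi(T),e(T)\rangle|\le C|\varphi(T)| \tag{18}
$$

for arbitrarily large $T$. We may assume that each later section time converges in $[0,\infty]$.

Suppose that all these limits are finite, and let $T$ be one of them. The passages before $T$ have bounded duration, so their corrected heights are positive. Hence $v$ runs through the points of Lemma 2. Thus $e(T)$ is the sum of a vector of size $O(\delta)$, uniformly in $T$, a multiple $O_T(\delta)f(\Gamma(T))$, and a term $o(\delta)$. Since $\varphi$ annihilates $f$, (18) follows.

Otherwise there is a first later passage, with index $j$, whose duration tends to infinity or is infinite. Then $\Gamma$ eventually stays in $Q\cap\{\xi=0\}$. By Lemma 1, $\varphi(T)$ is a multiple of $d\xi$ for large $T$. As before, $v$ runs through the point $(p_j,q_j)$, with a time shift $O_T(\delta)$. By (4) and (5),

$$
|\xi(U(T))-\xi(v(T))|\le C\delta+C_T\big|\omega_j^{1/\beta}-(\omega_j^*)_+^{1/\beta}\big|+o(\delta),
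$$

where both heights are read as zero for an infinite passage. The middle term is $o(\delta)$, by (9) and $\omega_j\to0$. This proves (18). ∎

*Proof of Theorem 3.* (a) If $\omega_k^*\le0$, then $\omega_k=O(h^r)$ by (9). When $M>0$, Lemma 4 rules this out once $h$ and $\epsilon/h^{r+1}$ are small. Apply Theorem 4(a).

(b) A dense orbit in $\Lambda$ comes arbitrarily close to the origin. Its entry points into $Q$ accumulate at a nonzero point of $\Lambda$ with $\xi=0$. The orbit of this point meets $\mathcal V$. Take a short segment in $\mathcal V$ that crosses the stable manifold of the origin there. At some fixed time, all computed solutions starting on the segment lie in $\frac14Q$. For small $h$, those from the two endpoints then leave $Q$ through opposite faces in bounded time.

In exact arithmetic the exit time is a continuous function of the initial value, with values in $(0,\infty]$. The exit face is locally constant where that time is finite. So on the segment the exit time takes the value $\infty$, and hence all large values. There is thus a nonempty open set of initial values with a passage of height between $h^{3r}$ and $h^{2r}$. By Lemma 4 its corrected height is negative, and Theorem 4(b) applies.

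This passage ends by time $C\log(1/h)$. Up to that time, rounding changes the solution by at most $\epsilon h^{-C}$. If $\epsilon\le h^N$ with $N$ large, the rounded solution also has a finite passage of height $o(h^r)$, and the same argument applies.

(c) We first show that $M(F)\ne0$ for elementary differentials $F$ of arbitrarily high order. Put $Jv=(0,-v_3,v_2)$. From (1),

$$
f''(v,v')=v_1Jv'+v_1'Jv .
$$

Let $X_j$, $j\ge1$, be the $j$th time derivative of $x$ along the flow. It is the first component of a sum of elementary differentials of order $j$. Start from $f''(f,f)=2X_1Jf$ and apply $f''$ repeatedly. This shows that every field $X_{j_1}\cdots X_{j_n}X_1J^{n+1}f$ is a combination of elementary differentials of order greater than $n$.

Suppose that $M$ vanishes on all elementary differentials of order at least $n_0$. Then the finite signed measures

$$
X_1^{2n_0+1}\langle\varphi,Jf\rangle\,dt,\qquad X_1^{2n_0+2}\langle\varphi,J^2f\rangle\,dt
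$$

along $\Gamma$ annihilate all polynomials in the bounded functions $X_iX_j$.

These functions separate times. Indeed, if they agree at $t$ and $t'$, analyticity gives $\dot x(t+\cdot)=\pm\dot x(t'+\cdot)$. As $t\to-\infty$, $\dot x(t)$ is asymptotic to a nonzero multiple of $e^{\lambda_ut}$, so $t=t'$. The functions therefore map $\mathbb R$ continuously and injectively into a compact product of intervals. By the Stone–Weierstrass theorem on that product, both measures vanish. On an interval where $f_1f_2\ne0$, the vector $\varphi$ is then orthogonal to the basis $f,Jf,J^2f$, a contradiction.

Now take $F$ of order $r+1$ with $M(F)\ne0$. We use the standard independence of the order conditions [2], in the following form. Modulo $h^{r+2}$, the increments $k=h\sum b_iK_i$ of explicit tableaux form a vector space that is closed under $k\mapsto hf(u+k)$. By polarisation, this space contains $hf^{(m)}(k_1,\dots,k_m)$ whenever it contains $k_1,\dots,k_m$. By induction it contains every elementary differential, multiplied by $h$ to the power of its order. Hence both $\Phi_h\pm h^{r+1}F+O(h^{r+2})$ are realised by explicit methods, and their values of $M$ have opposite signs. ∎

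## 6 Conclusions

Finite precision limits the time for which a prescribed solution of the Lorenz system can be followed. Under the assumptions of Theorems 1 and 2, it also ensures that every computed solution follows some exact solution for all time. Theorem 3 shows that this guarantee can disappear when the precision is increased.

Three limitations remain. The constants come from compactness arguments, so we do not certify any particular word length. For floating-point arithmetic on a uniform mesh, our only positive result is Theorem 3(a), and we have not determined the sign of $M$ for the standard methods. Finally, a shadowing solution need not have typical long-time statistics [3]; in Theorem 1 it is asymptotically periodic or stationary.
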